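# The exact price of switching in prediction from experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Prediction From Experts (PFE) with $n$ actions and $T$ rounds when switching between actions is expensive or limited. Altschuler and Talwar showed that regret and the number of switches can both be kept to $O(\sqrt{T\log n\log(1/\delta)})$ with probability $1-\delta$. We determine the optimal guarantee, including its leading constant. Let
$$B=\sqrt{T/2}\,\Big(\sqrt{\log n}+\sqrt{\log(1/\delta)}\Big).$$
When each switch costs $c\ge0$, we give an algorithm whose regret plus switching cost is at most $B\sqrt{1+2c}$ with probability $1-\delta$. A lower bound matches this up to a factor $1+o(1)$ whenever $n/\delta\to\infty$ and the bound is $o(T)$. One algorithm attains the same leading constant for all $\delta$ at once.

We then determine the whole trade-off between regret and switches. Under a hard budget of $S\gg\log(n/\delta)$ switches, the optimal regret at confidence $1-\delta$ is asymptotically $B^2/(2S)+S/2$ for $S\le B$, and $B$ for $S\ge B$. Thus $(1+o(1))B$ switches are necessary and sufficient to do as well as an unconstrained learner. The same formulas, without the $\delta$ term, give the minimax expected regret.

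## 1 Introduction

PFE is a repeated game between an algorithm and an adversary. In round $t\in[T]$ the algorithm picks an action $i_t\in[n]$, pays $\ell_t(i_t)$, and then sees the whole loss vector $\ell_t\in[0,1]^n$. We measure it by two quantities:
$$\mathrm{Regret}=\sum_{t=1}^T\ell_t(i_t)-\min_{i\in[n]}\sum_{t=1}^T\ell_t(i),\qquad \mathrm{Switches}=\sum_{t=1}^{T-1}\mathbf 1\{i_{t+1}\ne i_t\}.$$

**Two ways to limit switching.** Changing a route, a portfolio or a data structure takes work, so an algorithm should keep both quantities small. In the *$c$-switching-cost* setting the objective is $\mathrm{Cost}=\mathrm{Regret}+c\cdot\mathrm{Switches}$. In the *$S$-switching-budget* setting the objective is regret, and $\mathrm{Switches}\le S$ must always hold. High-probability guarantees are delicate in both settings. An algorithm that rarely switches reuses each random choice for many rounds, so the usual martingale bounds lose too much.

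**Remark about the adversary.** An adaptive adversary forces linear regret on any algorithm that makes $o(T)$ switches [AT18]. We therefore take the adversary to be oblivious: the losses are fixed before the game starts.

### 1.1 Previous work

**Unconstrained switching.** The minimax expected regret is asymptotically $\sqrt{(T/2)\log n}$ [CFH+97]. Sampling independently in each round from exponential weights gives regret at most $B$ with probability $1-\delta$ [CL06, Chapter 4]. That algorithm may switch $\Theta(T)$ times.

**Limited switching, in expectation.** For $c\ge1$, the optimal expected cost has order $\sqrt{cT\log n}$. Algorithms are obtained by coupling successive draws from multiplicative weights [BB00, GVW10] or by following a perturbed leader [KV05, DLN15]. Later work treats regret on every interval [DM19] and convex losses [SK21]. Azimzadeh and Bayraktar [AB26] compute exact limiting values with switching costs against an *adaptive* adversary. In their game a fixed positive cost makes the value linear in $T$.

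**Limited switching, with high probability.** The closest work, and the strongest published guarantee we know of, is that of Altschuler and Talwar [AT18]. For each $\delta$, their Theorem 1 gives an algorithm with
$$\mathrm{Regret},\ \mathrm{Switches}=O\Big(\sqrt{T\log n\log(1/\delta)}\Big)$$
with probability $1-\delta$. They also introduce switching budgets for PFE and find the optimal regret up to logarithmic factors. They ask whether those factors can be removed, and whether one algorithm can serve every $\delta$. Their method is to restart an algorithm that is good in expectation. Restarts were used for a similar purpose in competitive analysis by Komm et al. [KKKM13].

**Table 1.** Previous upper bounds and the exact rates proved here. The budget rows show the low-switching regime, and $A=\sqrt{\log n}+\sqrt{\log(1/\delta)}$.

| Setting | Order in [AT18] | Minimax value, up to $1+o(1)$ |
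|---|---|---|
| Regret and switches, probability $1-\delta$ | $\sqrt{T\log n\log\frac1\delta}$ | $A\sqrt{T/2}$ |
| Cost $c$, probability $1-\delta$ | $\sqrt{cT\log n\log\frac1\delta}$ for $c\ge1$ | $A\sqrt{(1+2c)T/2}$ |
| Budget $S$, probability $1-\delta$ | $\frac{T\log n}{S}\log\frac1\delta$ | $\frac{TA^2}{4S}+\frac S2$ |
| Budget $S$, expectation | $\frac{T\log n}{S}\log T$ | $\frac{T\log n}{4S}+\frac S2$ |

### 1.2 Our contributions

Section 2 gives the exact rate for switching costs (Theorem 1) and shows that not knowing $\delta$ affects only a lower-order term (Theorem 2). The upper bounds are non-asymptotic. They rest on a sampler that keeps the law of its action, *reweighted by the exponential of the cost paid so far*, equal to a multiplicative-weights distribution.

Section 3 gives the exact trade-off curve for switching budgets (Theorem 7). One point on this curve is the sharp form of the main theorem of [AT18] (Corollary 8). Section 4 shows that the two settings are Legendre duals at the level of leading constants.

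All lower bounds come from one adversary, analyzed in Appendix A. Its losses are Markov chains, tuned so that the expected gain from the best possible switch is exactly $c$.

### 1.3 Notation

Logarithms are natural and $x_+=\max(x,0)$. Throughout, $n\ge2$, $\delta\in(0,\frac12]$, $c\ge0$, and
$$\kappa=1+2c,\qquad \Lambda=\log\frac n\delta,\qquad A=\sqrt{\log n}+\sqrt{\log\tfrac1\delta},\qquad B=A\sqrt{T/2},\qquad V=\frac{\kappa T}4 .$$
Note that $\Lambda\le A^2\le2\Lambda$ and $B\sqrt\kappa=A\sqrt{2V}$. We write $L^*$ for the total loss of the best action.

Let $Q_{\rm cost}(c)$ be the infimum of all $r$ such that some algorithm has $\mathbb P(\mathrm{Cost}\le r)\ge1-\delta$ on every loss sequence. Define $Q_{\rm bud}(S)$ in the same way for the regret of $S$-budget algorithms. Let $R_{\rm cost}(c)$ and $R_{\rm bud}(S)$ be the corresponding minimax expectations. In asymptotic statements all parameters may vary together, subject only to the stated conditions. Every algorithm below uses $O(n)$ arithmetic operations per round.

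## 2 Switching-cost PFE: the exact high-probability rate

This section has two main results.

**Theorem 1.** *For all $T,n,c,\delta$ the following hold.*

- *Upper bound: there is an algorithm such that, on every loss sequence,*
$$\mathbb P\Big(\mathrm{Cost}\le A\sqrt{\kappa T/2}\Big)\ge1-\delta .$$
- *Lower bound: let $\omega=\sqrt{\log(3\log(2/\delta))}$. For every algorithm there is a loss sequence on which*
$$\mathbb P\Big(\mathrm{Cost}\ge(A-\omega-8)\sqrt{\kappa T/2}-2\kappa\Lambda\Big)>\delta .$$

*Consequently $Q_{\rm cost}(c)=(1+o(1))B\sqrt\kappa$ if $n/\delta\to\infty$ and $\kappa\Lambda=o(T)$. Also, $R_{\rm cost}(c)=(1+o(1))\sqrt{(\kappa T/2)\log n}$ if $n\to\infty$ and $\kappa\log n=o(T)$.*

The formula for $Q_{\rm cost}$ follows from the two bounds because $\omega\le\sqrt{\log(3\Lambda)}=o(A)$. It covers fixed $n$ with $\delta\to0$ as well as fixed $\delta$ with $n\to\infty$.

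**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $T,n,c$ there is a single algorithm such that, for every loss sequence and every $\delta$, with probability at least $1-\delta$,*
$$\mathrm{Cost}\le(A+C)\sqrt{\kappa T/2}\qquad\text{and}\qquad \mathrm{Switches}\le C\sqrt{T\Lambda/\kappa}.$$

Subsection 2.1 describes the sampler used by all our algorithms. Subsection 2.2 analyzes it and proves the upper bounds in Theorem 1. Subsection 2.3 proves Theorem 2. The lower bounds are deferred to Appendix A.

### 2.1 The Tilted Dartboard

For $x\in[0,1]$ and $u\in\mathbb R$, let $g_u(x)=1-x+xe^u$. By convexity, $g_u(x)\ge e^{ux}$. Fix $\eta>0$. We use multiplicative weights with the linear update [LW94, FS97]:
$$w_1(i)=\frac1n,\qquad w_{t+1}(i)=w_t(i)\,g_{-\eta}(\ell_t(i)),\qquad q_t(i)=\frac{w_t(i)}{\sum_jw_t(j)} .$$
Set
$$p_t=\sum_iq_t(i)\ell_t(i),\qquad m_t=-\frac1\eta\log g_{-\eta}(p_t)\in[0,1].$$
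These quantities depend only on the losses, and the weights are never reset. Since $g_{-\eta}$ is affine, $e^{-\eta\sum_tm_t}=\sum_iw_{T+1}(i)\ge e^{-\eta L^*}/n$. Hence
$$\sum_{t=1}^Tm_t\le L^*+\frac{\log n}\eta .\tag{1}$$

The Shrinking Dartboard [GVW10] moves so as to keep the law of $i_t$ equal to $q_t$. Our sampler leaves losing actions somewhat faster. The extra movement offsets the weight that an exponential moment puts on unlucky runs.

> **Algorithm 1: $\mathrm{TD}(\lambda,\mu)$ on an interval of rounds $I=\{a,\dots,b\}$.**
> The parameters are $\lambda>0$ and $\mu\ge0$. Let $\theta=\lambda+\eta$.
>
> Draw $i_a\sim q_a$ with fresh randomness. For $t=a,\dots,b$:
>
> 1. Play $i_t$, observe $\ell_t$, and set $\displaystyle\rho_t=\frac{(1-e^{-\theta})(1-p_t)}{g_{\mu-\eta}(p_t)}$.
> 2. With probability $\displaystyle\rho_t\,\frac{e^\lambda\ell_t(i_t)}{g_\lambda(\ell_t(i_t))}$, *redraw*: choose $i_{t+1}=j$ with probability $\displaystyle\frac{q_t(j)(1-\ell_t(j))}{1-p_t}$.
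> 3. Otherwise keep $i_{t+1}=i_t$.

If $p_t=1$ then $\rho_t=0$, so step 2 is well defined. Whatever the past, the probability of a redraw in a given round is at most $\rho_t\le1-e^{-\theta}\le\theta$.

### 2.2 Controlling exponential moments

**Lemma 3.** *Run $\mathrm{TD}(\lambda,\mu)$ on $I$. Let $N$ be the number of redraws and $X=\sum_{t\in I}(\ell_t(i_t)-m_t)$. Then*
$$\log\mathbb E\,e^{\lambda X+\mu N}\le\min\Big\{\frac{\theta(\lambda+2\mu)|I|}8,\ \ \theta\,(e^{\lambda+\mu}-1)\sum_{t\in I}m_t\Big\}.$$

*Proof.* Let $J_s$ indicate a redraw in round $s$, and define
$$\nu_t(j)=\mathbb E\Big[\mathbf 1\{i_t=j\}\prod_{s=a}^{t-1}g_\lambda(\ell_s(i_s))\,e^{\mu J_s}\Big].$$
We show by induction that $\nu_t=Z_tq_t$ for a scalar $Z_t$. This holds at $t=a$ with $Z_a=1$.

Assume it at time $t$, and drop the index from $q,\ell,p,\rho$. Separating the runs that stay from those that redraw gives
$$\frac{\nu_{t+1}(j)}{Z_t}=q(j)\big[1-\ell(j)+e^\lambda(1-\rho)\ell(j)\big]+e^{\lambda+\mu}\rho p\,\frac{q(j)(1-\ell(j))}{1-p}.$$
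(If $p=1$, then $\ell\equiv1$ and all terms containing $1-\ell(j)$ are absent.) Let $r=g_{\mu+\lambda}(p)/g_{\mu-\eta}(p)$. Substituting the definition of $\rho$ gives
$$e^\lambda(1-\rho)=e^{-\eta}r,\qquad 1+\frac{e^{\lambda+\mu}\rho p}{1-p}=r\quad(p<1).$$
Therefore
$$\nu_{t+1}(j)=Z_t\,r\,q(j)\,g_{-\eta}(\ell(j))=Z_t\,r\,e^{-\eta m_t}q_{t+1}(j),$$
which completes the induction with $Z_{t+1}=Z_t\,r\,e^{-\eta m_t}$.

Now let $\psi(u)=\log g_u(p)$. Then $\log r=\psi(\mu+\lambda)-\psi(\mu-\eta)$ and $m_t=\int_0^1\psi'(-\eta+\eta s)\,ds$. Thus
$$\log\frac{Z_{t+1}}{Z_t}-\lambda m_t=\log r-\theta m_t=\theta\int_0^1\big[\psi'(\mu-\eta+\theta s)-\psi'(-\eta+\eta s)\big]\,ds .$$
The first argument of $\psi'$ exceeds the second by $\mu+\lambda s$. Also $\psi''=\psi'(1-\psi')$ with $0\le\psi'\le1$. Since $\psi''\le\frac14$, the integral is at most $\mu/4+\lambda/8$. Since $\psi''\le\psi'$, we have $\psi'(u+h)\le e^h\psi'(u)$ for $h\ge0$, so the integral is also at most $(e^{\lambda+\mu}-1)m_t$.

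Finally, $e^{\lambda x}\le g_\lambda(x)$ gives $\mathbb E\,e^{\lambda X+\mu N}\le Z_{b+1}e^{-\lambda\sum_{t\in I}m_t}$. Summing either bound over $t\in I$ proves the lemma. ∎

*Proof of the upper bounds in Theorem 1.* Run $\mathrm{TD}(\lambda,c\lambda)$ on $[T]$. By (1),
$$\mathrm{Cost}\le X+cN+\frac{\log n}\eta .$$
Lemma 3 and Markov's inequality show that, with probability at least $1-\delta$,
$$\mathrm{Cost}\le\frac{\log n}\eta+\frac{\log(1/\delta)}\lambda+\frac{(\eta+\lambda)\kappa T}8 .$$
For $\eta=\sqrt{8\log n/(\kappa T)}$ and $\lambda=\sqrt{8\log(1/\delta)/(\kappa T)}$, the right side equals $A\sqrt{\kappa T/2}$.

Jensen's inequality bounds $\mathbb E[\mathrm{Cost}]$ by the same expression without its middle term. Letting $\lambda\downarrow0$ gives $R_{\rm cost}(c)\le\sqrt{(\kappa T/2)\log n}$. ∎

The second bound in Lemma 3 lets a known bound on $L^*$ replace the horizon.

**Corollary 4.** *Given $L>0$, there is an algorithm such that, on every sequence with $L^*\le L$, with probability at least $1-\delta$,*
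$$\mathrm{Cost}\le5\sqrt{(1+c)L\Lambda}+5(1+c)\Lambda .$$

*Proof.* Take $\lambda=\eta=\min\{1/(1+c),\sqrt{\Lambda/((1+c)L)}\}$ and $\mu=c\lambda$. Then $e^{\lambda+\mu}-1\le2(1+c)\eta$. By Lemma 3, (1) and Markov's inequality, with probability at least $1-\delta$,
$$\mathrm{Cost}\le\frac\Lambda\eta+4(1+c)(\eta L+\log n).$$
Substituting $\eta$ gives the claim. ∎

### 2.3 The same leading constant at every confidence level

**Proof sketch.** Only $\lambda$ depends on $\delta$ above. We now choose $\lambda$ anew in each block of rounds, making it larger when the run has been unlucky. To measure luck we use Robbins' mixture of exponentials [Rob70].

The usual mixture argument needs a bound on every exponential moment, whereas Lemma 3 controls only the one for which the sampler was tuned. One moment is enough if the mixture is a concave function of $e^{\lambda x}$ on the range reachable within the block. This is Pratt's comparison of risk aversion [Pra64]. The block lengths are chosen so that each block adds only $O(\kappa)$ to the cost.

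**Setup.** If $T\le\kappa$ or $\kappa\log n\ge2T$, an algorithm that never switches already satisfies Theorem 2, since its cost is at most $T$. Assume otherwise, and set
$$\eta=\sqrt{\frac{8\log n}{\kappa T}}\le\frac4\kappa .$$
Split $[T]$ into consecutive nonempty blocks $I_1,\dots,I_K$. Block $k$ has length $D_k=k\lceil\kappa\rceil$, except that the last may be shorter. Put $d_k=\kappa D_k/4$ and $v_k=d_1+\dots+d_k$, so that $v_0=0$ and $v_K=V$. Since $D_1+\dots+D_k\ge\kappa k^2/4$ for every $k\le K$,
$$D_k\le2\kappa k,\qquad d_k\le\frac{\kappa^2k}2,\qquad v_k\ge\frac{\kappa^2k^2}{16},\qquad K\le2\sqrt{T/\kappa}.\tag{2}$$
Let $M=20000$. We have not tried to optimize this constant.

> **Algorithm 2.** Set $x_0=-\sqrt V$. For $k=1,\dots,K$:
>
> 1. Set $\displaystyle\lambda_k=\frac{(x_{k-1})_+}{v_k}+\frac{17M}{\kappa k}$.
> 2. If $\lambda_k>8/\kappa$, play action $1$ throughout $I_k$. Otherwise run $\mathrm{TD}(\lambda_k,c\lambda_k)$ on $I_k$, skipping all redraws after the first $Mk$.
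> 3. Let $N_k$ be the number of redraws carried out, and set
> $$\Delta_k=\sum_{t\in I_k}(\ell_t(i_t)-m_t)+cN_k-\frac{\eta d_k}2,\qquad x_k=x_{k-1}+\Delta_k-5M\kappa .$$

Write $\mathbb E_k$ for expectation conditional on the first $k-1$ blocks.

**Lemma 5.** *We always have $\Delta_k\le M\kappa k$. Moreover,*
$$\frac1{\lambda_k}\log\mathbb E_k\,e^{\lambda_k\Delta_k}\le\frac{(x_{k-1})_+\,d_k}{2v_k}+5M\kappa .$$

*Proof.* By (2), $\Delta_k\le2\kappa k+M\kappa k/2\le M\kappa k$. Write $\lambda=\lambda_k$. We claim that
$$\mathbb E_k\,e^{\lambda\Delta_k}\le e^{\lambda^2d_k/2}+2^{-k}.\tag{3}$$
If $\lambda>8/\kappa$, then $\Delta_k\le D_k\le\lambda d_k/2$, and (3) holds.

Otherwise, couple the block with a run of TD that skips no redraws. For that run, Lemma 3 bounds the expectation by $e^{\lambda^2d_k/2}$. The two runs agree unless that run makes more than $Mk$ redraws. Since $\theta D_k\le24k$, this has probability at most
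$$\binom{D_k}{Mk}\theta^{Mk}\le(24e/M)^{Mk}.$$
In all cases $e^{\lambda\Delta_k}\le e^{16k+4Mk}\le e^{5Mk}$. So the event of disagreement contributes at most $(24e^6/M)^{Mk}\le2^{-k}$, which proves (3).

By (3) and $1/\lambda\le\kappa k$, the left side in the lemma is at most $\lambda d_k/2+\kappa$. By (2),
$$\frac{\lambda d_k}2\le\frac{(x_{k-1})_+\,d_k}{2v_k}+\frac{17M\kappa}4 ,$$
and $17M/4+1\le5M$. ∎

Define the mixture
$$W(x,v)=\int_0^\infty e^{ux-u^2v/2}\,du .$$
It is increasing in $x$, and $W(x_0,0)=1/\sqrt V$.

**Lemma 6.** *The sequence $W(x_k,v_k)$, $0\le k\le K$, is a supermartingale.*

*Proof.* We first show that, for $v>0$,
$$\frac{x_+}v\le\frac{W_{xx}(x,v)}{W_x(x,v)}\le\frac{x_+}v+\sqrt{\frac2v}.\tag{4}$$
Let $W_j=\int_0^\infty u^je^{ux-u^2v/2}du$, so the ratio in (4) is $h=W_2/W_1>0$. Integration by parts gives
$$vW_2=xW_1+W_0,\qquad vW_3=xW_2+2W_1 .$$
The first identity gives the lower bound. The second, together with $W_2^2\le W_1W_3$, gives $vh^2\le xh+2$ and hence the upper bound.

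Now fix $k$ and write $x=x_{k-1}$, $v=v_k$, $d=d_k$ and $\lambda=\lambda_k$. By (2) and (4), at every point $(z,v)$ with $z\le x+M\kappa k$,
$$\frac{W_{xx}}{W_x}\le\frac{x_+}v+\frac{16M+6}{\kappa k}\le\lambda .$$
The function $\xi\mapsto W(\lambda^{-1}\log\xi,v)$ has second derivative $(W_{xx}-\lambda W_x)/(\lambda\xi)^2$. It is therefore concave on $(0,e^{\lambda(x+M\kappa k)}]$, an interval that contains $e^{\lambda x_k}$. Jensen's inequality and Lemma 5 give
$$\mathbb E_kW(x_k,v)\le W(y,v),\qquad\text{where } y=x+\frac{x_+d}{2v}.$$
Finally, applying $e^s\ge1+s$ under the integral,
$$W(x,v-d)\ge W(y,v)+(x-y)W_x(y,v)+\frac d2W_{xx}(y,v)\ge W(y,v).$$
The last step uses the lower bound in (4) and $y_+\ge x_+$. ∎

*Proof of Theorem 2.* For $x\ge0$ and $0<v\le V$, completing the square gives
$$W(x,v)\ge\sqrt{\frac\pi{2v}}\;e^{x^2/(2v)}\ge\frac{e^{x^2/(2v)}}{\sqrt V}.$$
By Ville's inequality, a nonnegative supermartingale ever exceeds $2/\delta$ times its initial value with probability at most $\delta/2$. So with probability at least $1-\delta/2$,
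$$x_k\le\sqrt{2v_k\log(2/\delta)}\quad\text{for all }k.\tag{5}$$

*Bounding the cost.* We have $\mathrm{Switches}\le K+\sum_kN_k$. By (1),
$$\mathrm{Cost}\le\sum_k\Delta_k+\frac{\eta V}2+\frac{\log n}\eta+cK=x_K+\sqrt V+(5M\kappa+c)K+\sqrt{2V\log n}.$$
By (2), $\kappa K\le4\sqrt V$. On the event (5), the cost is therefore at most $(A+O(1))\sqrt{2V}$.

*Bounding the switches.* In each round of block $k$, a redraw has conditional probability at most $\eta+\lambda_k$. Hence $\exp\big(\sum_kN_k-2\sum_k(\eta+\lambda_k)D_k\big)$ has mean at most $1$. With probability at least $1-\delta/2$, it follows that
$$\sum_kN_k\le2\eta T+2\sum_k\lambda_kD_k+\log(2/\delta).$$
On the event (5), the bounds (2) give $\lambda_kD_k=O(\sqrt\Lambda)$ for every $k$. When both events hold,
$$\mathrm{Switches}=O\big(\sqrt{T\Lambda/\kappa}+\Lambda\big).$$
This suffices if $\Lambda\le T/\kappa$. If $\Lambda>T/\kappa$, use the deterministic bound $\mathrm{Switches}\le K+MK^2=O(T/\kappa)$. ∎

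## 3 Switching-budget PFE

We now find the optimal regret under a hard budget. Define
$$F(S)=\min_{0<s\le S}\Big(\frac{B^2}{2s}+\frac s2\Big).$$

**Theorem 7.** *Suppose that $n/\delta\to\infty$, $S\le T$ and $\Lambda=o(S)$. Then $Q_{\rm bud}(S)=(1+o(1))F(S)$. That is:*

- *High-switching regime: for $S\ge B$, the optimal regret is $(1+o(1))B$.*
- *Low-switching regime: for $S\le B$, the optimal regret is $(1+o(1))\big(\frac{B^2}{2S}+\frac S2\big)$.*

*If $n\to\infty$, $S\le T$ and $\log n=o(S)$, the same formulas hold for $R_{\rm bud}(S)$ with $B$ replaced by $\sqrt{(T/2)\log n}$.*

The condition $\Lambda=o(S)$ is equivalent to $F(S)=o(T)$. Taking $S=\lfloor B\rfloor$ gives the sharp form of Theorem 1 of [AT18].

**Corollary 8.** *Suppose that $n/\delta\to\infty$ and $\Lambda=o(T)$. There is an algorithm that never makes more than $B$ switches and has regret at most $(1+o(1))B$ with probability $1-\delta$. Neither constant can be improved. For fixed $\varepsilon\in(0,1)$, regret $(1-\varepsilon)B$ is unattainable even with unlimited switches, and regret $(1+o(1))B$ is unattainable with a budget of $(1-\varepsilon)B$.*

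The lower bounds are proved in Section 4. Here we prove achievability.

**Proof sketch.** Set $\theta=4S/T$. Lemma 3 with $\mu=0$ gives the desired regret, but the direct bound on the mean number of redraws is $\theta T=4S$. Lemma 3 with large $\mu$ holds the redraws near $\theta T/4=S$, but spoils the regret bound.

We obtain both properties by raising $\mu$ only when the run is ahead of its switching schedule. The multiplier is the derivative of a convex penalty on the surplus, as in the drift-plus-penalty method [Nee10]. Here that method is applied inside an exponential moment.

**Proposition 9.** *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $1/\varepsilon\le s\le T/4$, and set*
$$\tau=\log\frac2\delta+C_\varepsilon,\qquad R=\frac{T(\sqrt{\log n}+\sqrt\tau)^2}{4s}+\frac s2 .$$
*There is an algorithm such that, on every loss sequence,*
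$$\mathbb P(\mathrm{Regret}>R)\le\frac\delta2,\qquad\mathbb E[\mathrm{Regret}]\le R,\qquad\mathbb P\big(\mathrm{Switches}>(1+6\varepsilon)s\big)\le e^{C_\varepsilon-s/2}.$$

*Proof.* Let $b_\varepsilon=\exp\big((3+2e^{6/\varepsilon})/\varepsilon\big)$ and $C_\varepsilon=25b_\varepsilon/\varepsilon$.

*The algorithm.* Put $\theta=4s/T\le1$, and split it as $\theta=\eta+\lambda$ with $\eta/\lambda=\sqrt{\log n/\tau}$. Then
$$R=\frac{\log n}\eta+\frac\tau\lambda+\frac s2 .$$
Split $[T]$ into $K$ consecutive blocks of length $\lceil1/(\varepsilon\theta)\rceil$, the last possibly shorter. The block lengths $D_k$ and their number satisfy
$$\theta D_k\le2/\varepsilon,\qquad K-1\le4\varepsilon s,\qquad K\le5\varepsilon s .$$
Let $\gamma=5/(\varepsilon^2s)$. Define a convex function $f\ge0$ by
$$f(0)=0,\qquad f'(y)=\min\{\gamma y_+,\,5/\varepsilon\}.$$
Start with $Y_0=0$. In block $k$, run $\mathrm{TD}(\lambda,\mu_k)$ with $\mu_k=f'(Y_{k-1})$. Let $X_k$ and $N_k$ be the quantities in Lemma 3 for this block, and set
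$$y_k=N_k-\frac{\theta D_k}4,\qquad Y_k=Y_{k-1}+y_k .$$

*One block.* Again let $\mathbb E_k$ denote expectation given the earlier blocks. Lemma 3 gives
$$\mathbb E_k\,e^{\lambda X_k+\mu_ky_k}\le e^{\lambda\theta D_k/8}.\tag{6}$$
Write
$$H_k=\lambda X_k+f(Y_k)-f(Y_{k-1})=\lambda X_k+\mu_ky_k+r_k .$$
Since $f'$ is nondecreasing and $\gamma$-Lipschitz, the remainder satisfies
$$0\le r_k\le\gamma y_k^2/2\le\gamma e^{|y_k|}\le\gamma e^{N_k+1/\varepsilon}.$$
Since $0\le f'\le5/\varepsilon$ and $\lambda X_k\le\theta D_k$, we also have $H_k\le(2+5N_k)/\varepsilon$. The inequality $1\le e^{-r_k}+r_k$ now yields
$$e^{H_k}\le e^{\lambda X_k+\mu_ky_k}+\gamma\,e^{(3+6N_k)/\varepsilon}.$$
Each redraw has conditional probability at most $\theta$, so $\mathbb E_ke^{6N_k/\varepsilon}\le\exp(\theta D_ke^{6/\varepsilon})$. Combining this with (6),
$$\mathbb E_k\,e^{H_k}\le e^{\lambda\theta D_k/8}+\gamma b_\varepsilon\le\exp\big(\lambda\theta D_k/8+\gamma b_\varepsilon\big).$$

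*All blocks.* Let $X=\sum_kX_k$. We have $K\gamma b_\varepsilon\le C_\varepsilon$ and $\theta T/8=s/2$. Iterating the last display gives
$$\mathbb E\,e^{\lambda X+f(Y_K)}\le e^{\lambda s/2+C_\varepsilon}.\tag{7}$$
By (1), $\mathrm{Regret}\le X+(\log n)/\eta$. Since $f\ge0$, the two regret claims follow from (7) by Markov's and Jensen's inequalities.

For the switches, note that
$$\mathrm{Switches}\le\sum_kN_k+K-1\le s+Y_K+4\varepsilon s .$$
If this exceeds $(1+6\varepsilon)s$, then $Y_K>2\varepsilon s$. Because $f'=5/\varepsilon$ on $[\varepsilon s,\infty)$, this forces $f(Y_K)\ge5s$. Also $\lambda X\ge-\theta T=-4s$ always, so $\lambda X+f(Y_K)\ge s$. By (7) and $\lambda\le1$, this event has probability at most $e^{C_\varepsilon-s/2}$. ∎

*Proof of achievability in Theorem 7.* Fix $\varepsilon\in(0,1]$ and let $s=\min(S,B)/(1+6\varepsilon)$. Since $\sqrt{T\Lambda/2}\le B\le\sqrt{T\Lambda}$, the hypotheses give $s/\Lambda\to\infty$ and $s/T\to0$. So Proposition 9 eventually applies, and eventually $e^{C_\varepsilon-s/2}\le\delta/2$. Moreover $\sqrt{\log n}+\sqrt\tau=(1+o(1))A$, and hence
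$$R\le(1+6\varepsilon+o(1))F(S).$$
Follow the algorithm of Proposition 9, but keep the current action for good once $S$ switches have been made. This is an $S$-budget algorithm. It departs from the original with probability at most $\delta/2$, so its regret is at most $R$ with probability $1-\delta$. As $\varepsilon$ was arbitrary, $Q_{\rm bud}(S)\le(1+o(1))F(S)$.

For the expectation, use the same algorithm with $\delta=\frac12$. Then $B=(1+o(1))\sqrt{(T/2)\log n}$, and such a change in $B$ changes $F(S)$ by a factor $1+o(1)$. Enforcing the budget adds at most $Te^{C_\varepsilon-s/2}=o(T/s)=o(R)$ to the expected regret. ∎

## 4 Exact duality between switching costs and switching budgets

Altschuler and Talwar [AT18] relate the two settings up to logarithmic factors. The rates found above are related exactly:
$$B\sqrt{1+2c}=\min_{S>0}\big[F(S)+cS\big],\qquad F(S)=\max_{c\ge0}\big[B\sqrt{1+2c}-cS\big].$$
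The minimum is attained at $S=B/\sqrt{1+2c}$, and the maximum at $1+2c=\max(1,B^2/S^2)$. The second identity transfers our lower bound from costs to budgets.

*Proof of the lower bounds in Theorem 7.* Every $S$-budget algorithm has $\mathrm{Cost}\le\mathrm{Regret}+cS$. Hence, for all $c\ge0$,
$$Q_{\rm bud}(S)\ge Q_{\rm cost}(c)-cS .$$
Choose $c$ so that $\kappa=\max(1,B^2/S^2)$. Then
$$\frac{\kappa\Lambda}T\le\max\Big(\frac\Lambda T,\frac{\Lambda^2}{S^2}\Big)\to0,$$
so Theorem 1 gives $Q_{\rm cost}(c)\ge(1-o(1))B\sqrt\kappa$. For this $c$ we have $B\sqrt\kappa-cS=F(S)$ and $B\sqrt\kappa\le2F(S)$. Therefore $Q_{\rm bud}(S)\ge(1-o(1))F(S)$.

The same argument, with $\sqrt{(T/2)\log n}$ in place of $B$ and $\log n$ in place of $\Lambda$, applies to $R_{\rm bud}$ and $R_{\rm cost}$. ∎

## 5 Conclusions

We have determined the leading term of the minimax value of PFE with switching costs and with switching budgets, both at a given confidence and in expectation. For switching costs, one algorithm attains this term at all confidence levels.

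Several questions remain open. Our budget algorithm depends on $\delta$, and we do not know whether a single $S$-budget algorithm can attain $F(S)$ for all $\delta$. The constants in Theorem 2 and Proposition 9 are large, so the lower-order terms there are probably far from optimal. Finally, our results do not give exact values when $n/\delta$ stays bounded or when the regret is linear in $T$.

## Appendix A: Lower bounds

The classical adversary uses independent fair coins [CFH+97], and the adversary of [AT18] holds each coin fixed for a batch of rounds. We use geometrically distributed runs instead. Every algorithm's cost can then be compared with a martingale whose variance the algorithm cannot affect.

### A.1 Anti-concentration for martingales

The following estimate is proved by Cramér's change of measure. See [GH00] for finer results of this kind.

**Lemma 10.** *Let $\zeta_1,\dots,\zeta_T$ be martingale differences with $|\zeta_t|\le\kappa/2$ and conditional variances equal to $\kappa/4$. Let $U=\sum_t\zeta_t$. For every $y\ge\frac14$,*
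$$\mathbb P\Big(U\ge\sqrt{2Vy}-5\sqrt V-\kappa y\Big)\ge e^{-y}.$$

*Proof.* Put
$$\beta=\sqrt{\kappa/T},\qquad z_0=\sqrt{2y},\qquad z=\big(z_0(1-\beta z_0)-2\big)_+ .$$
Since $\beta\sqrt V=\kappa/2$, the threshold in the lemma is at most $(z-3)\sqrt V$. If $z=0$, Chebyshev's inequality gives $\mathbb P(U\ge-3\sqrt V)\ge\frac89\ge e^{-y}$.

Suppose $z>0$. Then $\beta z_0<1$ and $\beta z\le\frac14$. Let $s_t=z\zeta_t/\sqrt V$, so that $|s_t|\le\beta z$. Define a probability measure $\mathbb Q$ with density $e^\Gamma=\prod_t(1+s_t)$ with respect to $\mathbb P$.

Under $\mathbb Q$, the conditional means of the $\zeta_t$ sum to $z\sqrt V$, and their conditional variances sum to at most $\frac54V$. By Chebyshev's inequality,
$$\mathbb Q\big(U<(z-3)\sqrt V\big)\le\tfrac14 .$$

For $|s|<1$ we have
$$(1+s)\log(1+s)\le s+\tfrac12s^2(1+|s|),\qquad(1+s)\log^2(1+s)\le s^2 .$$
The first inequality follows from the power series, and the second from $|\log x|\le|x-1|/\sqrt x$. So under $\mathbb Q$, the conditional means of the terms $\log(1+s_t)$ sum to at most $\frac12(1+\beta z)z^2$, and their conditional variances sum to at most $z^2$. Hence
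$$\mathbb Q\big(\Gamma>\tfrac12(1+\beta z)z^2+2z\big)\le\tfrac14 .$$

Neither bad event occurs with $\mathbb Q$-probability at least $\frac12$. Changing the measure back,
$$\mathbb P\big(U\ge(z-3)\sqrt V\big)\ge\tfrac12e^{-(1+\beta z)z^2/2-2z}\ge e^{-(1+\beta z_0)(z+2)^2/2}=e^{-(1+\beta z_0)(1-\beta z_0)^2y}\ge e^{-y}.\qquad∎$$

### A.2 Proof of the lower bounds in Theorem 1

**The adversary.** Let $n'=\lfloor n/2\rfloor$. For $i\le n'$, let $\xi_0(i),\dots,\xi_T(i)$ be a Markov chain on $\{-1,1\}$, with the chains independent across $i$. Each starts uniformly and changes sign with probability $1/(2+2c)$ at each step. Set $\xi_t(n'+i)=-\xi_t(i)$. If $n$ is odd, let action $n$ copy action $1$. The losses are
$$\ell_t(i)=\frac{1+\xi_t(i)}2 .$$
The pairing ensures that $G:=T/2-L^*$ is always nonnegative.

Let $\mathcal F_t$ be generated by the algorithm's random seed and $\xi_0,\dots,\xi_t$. Then $i_t$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E[\xi_t(i)\mid\mathcal F_{t-1}]=\frac c{1+c}\xi_{t-1}(i)$. Define
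$$\zeta_t(i)=\frac{(1+c)\xi_t(i)-c\,\xi_{t-1}(i)}2 .$$
Given $\mathcal F_{t-1}$, this variable has mean $0$ and variance $((1+c)^2-c^2)/4=\kappa/4$. Its absolute value is at most $\kappa/2$. So Lemma 10 applies to $U=\sum_t\zeta_t(i_t)$, and also to $U_i=-\sum_t\zeta_t(i)$ for each fixed $i$.

**Step 1: the algorithm's cost.** Summation by parts gives
$$U=\sum_{t=1}^T\Big(\ell_t(i_t)-\frac12\Big)+\frac c2\Big[\xi_T(i_T)-\xi_0(i_1)+\sum_{t=1}^{T-1}\big(\xi_t(i_t)-\xi_t(i_{t+1})\big)\Big].$$
The bracket is at most $2+2\cdot\mathrm{Switches}$. Therefore, on every run,
$$\mathrm{Cost}\ge U+G-c.\tag{8}$$
Apply Lemma 10 with $y=\log\frac2{3\delta}\ge\frac14$. Since $\sqrt{\log(3/2)}<0.64$, with probability at least $\frac32\delta$,
$$U\ge\sqrt{2V}\Big(\sqrt{\log\tfrac1\delta}-0.64\Big)-5\sqrt V-\kappa\log\tfrac1\delta.\tag{9}$$

**Step 2: the best action.** We claim that, with probability greater than $1-\delta/2$,
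$$G\ge\sqrt{2V}\big(\sqrt{\log n}-\omega\big)-5\sqrt V-\kappa\log n-c.\tag{10}$$
Let $y=\log\big(n'/\log(2/\delta)\big)$. Since $n\le3n'$, we have $y\le\log n\le y+\omega^2$.

If $y<\frac14$, the right side of (10) is negative, and (10) holds because $G\ge0$.

If $y\ge\frac14$, the summation by parts above, applied to a fixed action, gives $G\ge\max_{i\le n'}U_i-c$. The variables $U_1,\dots,U_{n'}$ are independent. By Lemma 10, the probability that they all lie below $\sqrt{2Vy}-5\sqrt V-\kappa y$ is at most
$$(1-e^{-y})^{n'}<\exp(-n'e^{-y})=\delta/2 .$$
As $\sqrt y\ge\sqrt{\log n}-\omega$, this proves (10).

**Step 3: combining the bounds.** Inequalities (9) and (10) hold together with probability greater than $\delta$. We have $0.64+10/\sqrt2<8$ and $2c\le\kappa\Lambda$. On that event, (8) therefore gives
$$\mathrm{Cost}\ge(A-\omega-8)\sqrt{2V}-2\kappa\Lambda .$$
The losses are independent of the algorithm's seed. By averaging, this inequality holds with probability greater than $\delta$ on some fixed loss sequence.

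For the expectation, (8) and $\mathbb EU=0$ give $\mathbb E[\mathrm{Cost}]\ge\mathbb EG-c$. Now use $G\ge0$ together with (10) for $\delta=1/n$. If $n\to\infty$ and $\kappa\log n=o(T)$, this yields
$$\mathbb E[\mathrm{Cost}]\ge(1-o(1))\sqrt{(\kappa T/2)\log n}.\qquad∎$$
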